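# BEYOND DETERMINISTIC LANDING: THE OPTIMAL SMALL-STEP BIAS OF MEMORYLESS LANDING SCHEMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Langevin sampling on a learned manifold uses a projection, a tangent projector and a curvature estimate that are known only up to errors $\varepsilon_\pi,\varepsilon_P,\varepsilon_{\mathrm{II}}$. The recent $\mathrm{II}L$ scheme has stationary bias $O(h+\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}})$ at step size $h$. We determine how far the geometric part of this bound can be lowered by redesigning the curvature correction and the landing term. We consider memoryless, equivariant schemes that read the geometry at the current point, keep the tangent Langevin noise, and add an independent, bounded normal move. For small $\varepsilon_\pi\le\varepsilon_P\le\varepsilon_{\mathrm{II}}$ and sufficiently small steps, the optimal worst-case bias against smooth test functions is
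$$\Theta\Big(\varepsilon_P^{1/3}\big(\varepsilon_\pi\log(e\varepsilon_P/\varepsilon_\pi)\big)^{2/3}\Big).$$
If the normal move is deterministic, the optimum is $\Theta(\varepsilon_P)$. The upper bounds hold on every smooth closed connected submanifold and use no curvature information. The lower bounds hold on an explicit 13-dimensional manifold in $\mathbb R^{15}$, for adversarial errors that may depend on the query point.

## 1 INTRODUCTION

Sampling with a geometric prior asks for draws from
$$\mu(\mathrm dx)\propto e^{-U(x)}\,\mathrm{vol}_{\mathcal M}(\mathrm dx),\tag{1}$$
where the manifold $\mathcal M\subset\mathbb R^d$ is available only through a trained model. We absorb the inverse temperature into $U$ and the step size. At a point $X_k$, the model supplies an approximate nearest point $\widehat p_k$, tangent projector $\widehat P_k$ and second fundamental form $\widehat{\mathrm{II}}_k$. Anonymous (2026) proposes the $\mathrm{II}L$ scheme
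$$X_{k+1}=X_k+\sqrt{2h}\,v_k-h\big[\widehat P_k\nabla U(\widehat p_k)+\widehat{\mathrm{II}}_k(v_k,v_k)\big]+\ell h(\widehat p_k-X_k),\qquad v_k=\widehat P_k\xi_k,\tag{2}$$
with Gaussian $\xi_k$. For a fixed stable landing strength $\ell$, a localized version has bias $O(h+\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}})$.

The first term can be removed by computing longer. The other three form a floor set by the trained model. The last two terms of (2) are design choices, so we ask for the lowest floor that any replacement for them can achieve.

**Deterministic landing.** One can tune $\ell$, make the landing force nonlinear, or change the curvature correction. We show that such changes can remove $\varepsilon_{\mathrm{II}}$ from the floor. In the worst case they cannot remove $\varepsilon_P$, however accurate the projection is.

**Fair landing.** Random normal moves can do better. A move with mean zero produces no first-order drift, even if its direction is wrong, and it can still reach the manifold with high probability. We use such moves to attain
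$$\mathsf B(\varepsilon_\pi,\varepsilon_P):=\varepsilon_P^{1/3}\Big(\varepsilon_\pi\log\frac{e\,\varepsilon_P}{\varepsilon_\pi}\Big)^{2/3}.\tag{3}$$

**Contributions.** Our results concern the memoryless landing schemes of Definition 2, with ordered tolerances as in (4), small $\varepsilon_\pi$, and sufficiently small $h$.

- **A randomized, curvature-free scheme.** Fair landing has bias $O(\mathsf B)$ on every smooth closed connected submanifold. Its floor tends to zero with $\varepsilon_\pi$ even if $\varepsilon_P$ stays fixed.
- **A matching lower bound.** On one explicit manifold, every landing scheme has an admissible oracle under which its bias is $\Omega(\mathsf B)$. Both exponents and the logarithm in (3) are therefore necessary.
- **The cost of deterministic landing.** With a deterministic normal move, the optimal worst-case bias is $\Theta(\varepsilon_P)$.

For example, suppose the projection has error $\varepsilon$ and its Jacobian has error $\varepsilon^{1/2}$. The guarantee for (2) with its finite-difference curvature estimator is then of order $\varepsilon^{1/3}$ (Anonymous, 2026, Theorems 33 and 39). At these tolerances the deterministic optimum is $\varepsilon^{1/2}$, and the randomized optimum is $\varepsilon^{5/6}\log^{2/3}(1/\varepsilon)$.

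### 1.1 Related Work

**Manifold Langevin discretizations.** Landing was developed for optimization (Ablin & Peyré, 2022) and for sampling under known constraints (Zhang et al., 2022; Jeon et al., 2025; 2026). Bharath et al. (2025) prove first-order bias bounds with exact geometry, and Sharma & Zhang (2021) study numerically computed projections. The closest work is Anonymous (2026), from which we take the error tolerances and the bias metric. Its lower bounds are examples for individual schemes. Like that paper, we use the Poisson-equation method of Mattingly et al. (2010).

**Sampling from learned geometry.** Kharitenko et al. (2025) obtain projections and tangent projectors from scores. Li et al. (2026) give conditions under which tempered-score Langevin dynamics converge to manifold volume. Banerjee & Bhattacharyya (2026) sample a law penalized by the distance to a reconstructed set. Their $W_2$ error is the square root of the Hausdorff error, which they show is sharp over the penalty strength. Our lower bound ranges over all laws of the normal move, and it separates projection error from tangent error.

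**Borrowed ideas.** The ambient Laplacian of a function that is constant along normals agrees on $\mathcal M$ with its Laplace–Beltrami operator. This fact underlies the closest point method (Ruuth & Merriman, 2008). Replacing a quantity by zero or by twice its value is the Russian roulette of Monte Carlo practice (Hammersley & Handscomb, 1964). We apply it to the constraint residual.

## 2 PRELIMINARIES AND NOTATION

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected submanifold without boundary, and let $U$ be smooth on $\mathbb R^d$. Write $\mathsf d(x)=\operatorname{dist}(x,\mathcal M)$ and $\mathcal K_\tau=\{\mathsf d\le\tau\}$. Fix $\tau\le1$ with $4\tau$ below the reach of $\mathcal M$. For $x\in\mathcal K_{4\tau}$, let $p=\pi(x)$ be its nearest point on $\mathcal M$ and put $m=x-p$. Let $P,N,\mathrm{II},H$ be the tangent projector, normal projector, second fundamental form and mean curvature at $p$. We extend $\mathrm{II}$ to $\mathbb R^d$ by precomposing with $P$. Throughout,
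$$0<\varepsilon_\pi\le\varepsilon_P\le\min\{1,\varepsilon_{\mathrm{II}},\varepsilon_H\}.\tag{4}$$

**Assumption 1** (Inexact geometric access). An *oracle* is a Borel map that assigns to each $x\in\mathcal K_\tau$ a *reading* $(x-\widehat p,\widehat P,\widehat{\mathrm{II}},\widehat H)$ satisfying
$$|\widehat p-p|\le\varepsilon_\pi,\qquad\|\widehat P-P\|\le\varepsilon_P,\qquad|\widehat H-H|\le\varepsilon_H,$$
$$\mathbb E\big|\widehat{\mathrm{II}}(\widehat P\xi,\widehat P\xi)-\mathrm{II}(P\xi,P\xi)\big|^2\le\varepsilon_{\mathrm{II}}^2,\qquad\xi\sim\mathcal N(0,I).$$

These are the inequalities in Assumption 1 of Anonymous (2026). That paper also takes the estimates to be continuous, and writes the last three as functions of $\widehat p$. We require neither; see Remark 14.

A rotation $Q$ sends a reading $(R,\widehat P,\widehat{\mathrm{II}},\widehat H)$ to $(QR,\,Q\widehat PQ^\top,\,Q\widehat{\mathrm{II}}(Q^\top\cdot,Q^\top\cdot),\,Q\widehat H)$.

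**Definition 2** (Landing scheme). A *landing scheme* with step size $h$ and constant $K_0$ is a Markov chain
$$X_{k+1}=X_k+\underbrace{\sqrt{2h}\,v}_{\text{tangent noise}}+\underbrace{hW}_{\text{drift and curvature correction}}+\underbrace{Z}_{\text{normal move}}.\tag{5}$$
The law of $(v,W,Z)$ is a Borel function of the current reading and of $\nabla U(\widehat p)$, and rotating these inputs rotates $(v,W,Z)$. When $U\equiv0$ and the reading is the exact one $(m,P,\mathrm{II},H)$, we require:

1. $\mathbb Ev=0$, $\ \|\mathbb Evv^\top-P\|\le K_0(\sqrt h+|m|^2)$, $\ P\,\mathbb EW=0$, and $\mathbb E|v|^3+\mathbb E|W|^3\le K_0$;
2. $Z$ is independent of $(v,W)$, $\ PZ=0$, and $|Z|\le2\tau$.

The landing is *deterministic* if $Z$ is nonrandom at exact readings.

The rule may depend on $h$, on the tolerances, and on $\mathcal M$. The move $Z$ need not become small as $h\to0$. The localized $\mathrm{II}L$ and $HL$ schemes of Anonymous (2026) have deterministic landing for every $0\le\ell\le1/h$.

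Fix $\alpha\in(0,1)$. Let $\mathcal F$ be the unit ball of $C^{2,\alpha}(\mathcal K_\tau)$, and set $\mathrm{dist}_{\mathcal F}(\rho,\mu)=\sup_{g\in\mathcal F}|\rho(g)-\mu(g)|$. A Borel kernel need not have an invariant law, so we define
$$\mathrm{Bias}:=\sup_{\mathrm{Law}(X_0)}\ \limsup_{n\to\infty}\ \mathrm{dist}_{\mathcal F}\Big(\frac1n\sum_{k<n}\mathrm{Law}(X_k),\,\mu\Big).\tag{6}$$
The supremum is over initial laws on $\mathcal K_\tau$, and the bias is infinite if the chain can leave $\mathcal K_\tau$. An upper bound on (6) applies to every invariant law.

### 2.1 Tangent error and isotropic covariance

**Example 1** (A tilted reading on the circle). *Let $\mathcal M=S^1$, $U\equiv0$ and $x=(1,0)$, and rotate the exact reading by an angle $\vartheta$. An increment $\Delta$ changes the polar angle by $\Delta_2-\Delta_1\Delta_2+O(|\Delta|^3)$. Under (2), the mean change is $h(\sin2\vartheta-\sin\vartheta)+o(h)$. For a centered Gaussian increment with covariance $2hI$, it is $o(h)$.*

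Isotropic covariance thus protects against tangent error. However, it pushes the chain off the manifold, and each return uses the inexact projection.

### 2.2 Projection error and fair moves

**Example 2** (Double or nothing). *Let $\mathcal M=\mathbb R\times\{0\}$ and $\widehat p=(x_1+\varepsilon,0)$. Projecting shifts $x_1$ by $\varepsilon$. Instead, move to $\widehat p$ or to $2x-\widehat p$ by a fair coin. Repeat until the point lands, forcing a projection only at height one. From height $2^{-j}$, the mean shift is $2^{-j}\varepsilon$.*

On a curved manifold each round also contributes a second-order error. Summing these errors over the rounds produces the logarithm in (3).

## 3 FAIR LANDING AND ITS OPTIMALITY

### 3.1 The fair landing scheme

**Scales.** For $\theta/\varepsilon\ge e^3$, define $\Lambda\ge1$, $L$ and $\eta$ by
$$\Lambda e^{3\Lambda}=\theta/\varepsilon,\qquad L=e^{-\Lambda},\qquad\eta=\theta L^2=\frac{\varepsilon\Lambda}{L}=\theta^{1/3}(\varepsilon\Lambda)^{2/3}.\tag{7}$$
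Then $3\Lambda\le\log(\theta/\varepsilon)\le4\Lambda$.

The scheme uses two large constants $A_1,A_2$ that depend only on $(\mathcal M,U,\tau)$. Take $\varepsilon=\varepsilon_\pi$ and $\theta=\max\{\varepsilon_P,A_2\varepsilon_\pi\}$, so that $\eta\asymp\mathsf B$. Put
$$\ell=1/\eta,\qquad b=A_1\theta L,\qquad D=\begin{cases}4b\Lambda&\text{if }4b\Lambda\le L/3,\\120b\Lambda&\text{otherwise.}\end{cases}\tag{8}$$

**Preprocessing.** Replace $\widehat P$ by the spectral projector of $(\widehat P+\widehat P^\top)/2$ onto eigenvalues above $1/2$. Let $\widehat N=I-\widehat P$, and define the cleaned residual
$$\widehat r=\begin{cases}x-\widehat p&\text{if }|x-\widehat p|\ge\varepsilon/\theta,\\\widehat N(x-\widehat p)&\text{otherwise.}\end{cases}\tag{9}$$
Set
$$q=\frac{|\widehat r|}{2D},\qquad\ell_x=\ell\,\mathbf 1_{\{|\widehat r|>\eta\}},\qquad\kappa_x=\frac{2\operatorname{rank}\widehat N}{L^2}\,\mathbf 1_{\{|\widehat r|\le L\}}.$$

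**Update.** Let $\xi,\xi'$ be independent and uniform on the sphere of radius $\sqrt d$. From $x$, move to
$$X'=x-h\nabla U(\widehat p)+\sqrt{2h}\,\widehat P\xi+Z,\tag{10}$$
with $Z$ drawn independently of $\xi$. Call $x$ *slow* if $|\widehat r|\le D$, and *fast* otherwise. At a slow point, exactly one of three moves is made.

| Move | Probability | $Z$ |
|---|---|---|
| escape | $h\ell_xq$ | $(2D-\lvert\widehat r\rvert)\,\widehat r/\lvert\widehat r\rvert$ |
| kick | $h\kappa_x$ | $Le$, with $e$ a uniform unit vector in the range of $\widehat N$ |
| ordinary | the remainder | $-h\ell_x(1-q)\widehat r+\sqrt{2h}\,\widehat N\xi'\,\mathbf 1_{\{\lvert\widehat r\rvert>L\}}$ |

At a fast point with $|\widehat r|\le\tau/4$, take $Z=\pm\widehat r$ with a fair sign. If $|\widehat r|>\tau/4$, take $Z=-\widehat r$.

Escapes cancel the mean of the landing force. Kicks restore isotropic covariance through rare jumps of length $L$. Their fourth moment costs $\theta L^2$, and returning from them costs $\varepsilon\Lambda/L$. Equation (7) balances these two costs.

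We also define *normal landing*. It uses (9) and (10) with $\theta=\varepsilon_P$, taking $Z=-(h/\theta)\widehat r$ if $|\widehat r|\le\tau/4$ and $Z=-\widehat r$ otherwise. Both schemes satisfy Definition 2 with $K_0=d^{3/2}$, and normal landing is deterministic.

### 3.2 Stationary error under inexact geometry

**Theorem 3** (Upper bounds). *For every $(\mathcal M,U,\tau,\alpha)$ as in Section 2, there are $A_1,A_2,C,\varepsilon_0>0$ with the following property. For all tolerances satisfying (4) with $\varepsilon_\pi\le\varepsilon_0$, there is $h_0>0$ such that, for every $h\le h_0$ and every oracle,*
$$\mathrm{Bias}(\text{fair landing})\le C\,\mathsf B(\varepsilon_\pi,\varepsilon_P),\qquad\mathrm{Bias}(\text{normal landing})\le C\varepsilon_P.$$

**Theorem 4** (Lower bounds). *There are a smooth closed connected 13-dimensional manifold $\mathcal M_\star\subset\mathbb R^{15}$ and a radius $\tau$ with the following property for $U\equiv0$. For every $K_0$ there are $c,\varepsilon_0>0$ such that, whenever (4) holds, $\varepsilon_\pi\le\varepsilon_0$ and $h\le\varepsilon_\pi^2$:*

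1. *every landing scheme has an oracle with $\mathrm{Bias}\ge c\,\mathsf B(\varepsilon_\pi,\varepsilon_P)$;*
2. *every scheme with deterministic landing has an oracle with $\mathrm{Bias}\ge c\,\varepsilon_P$.*

The resulting small-step floors are as follows.

| Schemes | Upper bound on any $\mathcal M$ | Lower bound on $\mathcal M_\star$ |
|---|---|---|
| $\mathrm{II}L$ | $O(\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}})$ (Anonymous, 2026) | $\Omega(\varepsilon_P)$ |
| Best deterministic landing | $O(\varepsilon_P)$ | $\Omega(\varepsilon_P)$ |
| Best landing scheme | $O(\mathsf B)$ | $\Omega(\mathsf B)$ |

### 3.3 Rotated readings

The oracle in Theorem 4 reports a rotated copy of the exact geometry, so the scheme rotates its increment. A rotation that fixes the residual may have angle of order $\varepsilon_P$. One that moves the residual is also limited by $\varepsilon_\pi/\mathsf d(x)$.

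We construct $\mathcal M_\star$ so that these rotations turn the mean, the covariance defect and the fourth moment of $Z$ into tangential drift. A test function with slope $\varepsilon_\pi\log(1/\mathsf d)$ then shows that a chain near the manifold cannot keep all three small. Appendix B proves Theorem 3, and Appendix C proves Theorem 4.

## 4 CONCLUSION

Among memoryless landing schemes with small steps, the optimal worst-case floor is (3), and attaining it when $\varepsilon_P\gg\varepsilon_\pi$ requires random normal moves. Under (4), curvature estimates do not improve its order. The lower bound does not cover methods with memory, or methods that compare readings at several points, such as Metropolis corrections. Particular manifolds may allow a smaller floor. We have not optimized $h_0$, and we make no claim about running time.

## A PRELIMINARIES FOR THE PROOFS

Constants $c,C>0$ do not depend on $h$, the tolerances, or the oracle. We write $K$ for the transition kernel and $\rho(F;S)=\int_SF\,\mathrm d\rho$.

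**Time averages.** We write the proofs for an invariant law $\rho$, with $X\sim\rho$ and successor $X'$. Invariance is used only through $\rho(KF-F)=0$, for Borel functions $F$ that are bounded uniformly over $g\in\mathcal F$. The $n$-th average in (6) satisfies this identity up to $2\|F\|_\infty/n$. Letting $n\to\infty$ at fixed $h$ therefore gives the same bounds for (6).

**Projection identities.** The map $\pi$ is constant on normal fibers. Hence, for $f=u\circ\pi$ with $u\in C^4(\mathcal M)$, $x\in\mathcal K_{3\tau}$, and $\nu$ normal at $\pi(x)$,
$$\nabla^jf(x)[\nu,\dots,\nu]=0,\qquad1\le j\le4.\tag{11}$$
On $\mathcal M$ we have $\nabla f=\nabla_{\mathcal M}u$ and $\Delta f=\operatorname{tr}(P\nabla^2f)=\Delta_{\mathcal M}u$. Moreover,
$$\nabla(\mathsf d^2/2)=m,\qquad\nabla^2(\mathsf d^2/2)=N+O(\mathsf d).\tag{12}$$

**Poisson equation.** By Schauder theory, for each $g\in\mathcal F$ there is $u$ with
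$$\Delta_{\mathcal M}u-\nabla_{\mathcal M}U\cdot\nabla_{\mathcal M}u=g|_{\mathcal M}-\mu(g),\qquad\|u\|_{C^{4,\alpha}(\mathcal M)}\le C.\tag{13}$$
See also Anonymous (2026, Lemmas 16 and 17).

## B PROOF OF THE UPPER BOUNDS

We fix $A_1$ in Lemma 7, then take $A_2$ large, and then take $\varepsilon_0\le1/A_2$ small. Increasing $A_2$ makes each of
$$\varepsilon/\eta=L/\Lambda,\qquad\eta/b=L/A_1,\qquad b/D\le1/(4\Lambda),\qquad\eta/L\le L,\qquad D\le120A_1\theta L\Lambda$$
as small as needed. We assume $\sqrt h\le\varepsilon$, so that $X'-x-Z=O(\varepsilon)$. The symbol $o(1)$ refers to $h\to0$ at fixed tolerances, uniformly in $x$, the oracle and $g\in\mathcal F$.

### B.1 Geometry of the moves

**Lemma 5** (Preprocessed reading). *We have $\|\widehat P-P\|\le C\theta$, $\ |\widehat r-m|\le C\varepsilon$, and $|P\widehat r|\le C\min\{\theta|\widehat r|,\varepsilon\}$. If $\theta<1/4$, then $\widehat P$ and $P$ have equal rank.*

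*Proof.* For $\theta<1/4$, the claims about $\widehat P$ follow from the Weyl and Davis–Kahan inequalities. Otherwise, use that two orthogonal projectors differ by at most one in norm.

In the first case of (9), $|\widehat r-m|\le\varepsilon$ and $|P\widehat r|\le\varepsilon\le\theta|\widehat r|$. In the second, $|m|\le2\varepsilon/\theta$, so $|\widehat r-m|\le\varepsilon+|(\widehat N-N)m|\le C\varepsilon$. Also $|P\widehat r|=|(P-\widehat P)\widehat r|\le C\theta|\widehat r|\le C\varepsilon$. □

Let $S$ be the set of slow points. Put $\iota=0$ in the first case of (8) and $\iota=1$ in the second. If $\iota=0$, then $D\le L/3$ and $\theta\le1/(12A_1\Lambda)$ is small, so $\kappa_x$ is constant on $S$. If $\iota=1$, then $D>10L$.

We name four kinds of transition.

- A *departure* goes from a slow point to a fast point.
- A *return* goes from a fast point to a slow point.
- An *exit* is an escape, or a kick when $\iota=0$.
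- A *leak* is a departure that is not an exit.

**Lemma 6** (Destinations). *The chain stays in $\mathcal K_\tau$, and the following hold.*

1. *Every exit is a departure. An escape ends at distance at most $3D$ from $\mathcal M$, and a kick at distance at most $3L$.*
2. *A leak ends at a distance in $[D-b,2D]$.*
3. *From a fast point $x$, a return has probability at least $1/2$ and ends at distance at most $C\varepsilon$. Otherwise $\mathsf d(X')\le2\mathsf d(x)+C\varepsilon$.*

*Proof.* An escape ends at $p+2D\widehat r/|\widehat r|+O(\varepsilon)$. Since $|\widehat r|>\eta$, its direction has tangential part at most $C\varepsilon/\eta$. The new distance therefore lies in $[3D/2,3D]$, so the new point is fast.

A kick ends at distance at most $2L+C\varepsilon$. If $\iota=1$, it ends at a slow point. If $\iota=0$, its distance is at least $(1-C\theta)L-L/3-C\varepsilon>L/2$, so it ends at a fast point.

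A leak is thus an ordinary move, which has length $O(\varepsilon)$. This gives item 2. Finally, $x-\widehat r=p+O(\varepsilon)$ and $x+\widehat r=p+2m+O(\varepsilon)$. This gives item 3, and a doubling ends at distance at most $\tau/2+C\varepsilon$. □

### B.2 Stationary normal estimates

Let $\Sigma=\widehat P$ if $|\widehat r|\le L$, and $\Sigma=I$ otherwise. For slow $x$ and $F\in C^{2,\alpha}$, Taylor expansion gives $\mathbb E_x[F(X');\text{no exit}]-F(x)=h\mathcal G_0F(x)+o(h)$, where
$$\mathcal G_0F=-\big(\nabla U(\widehat p)+\ell_x(1-q)\widehat r\big)\cdot\nabla F+\operatorname{tr}(\Sigma\nabla^2F)-\ell_xqF+\kappa_x\big(\iota\,\mathbb EF(x+Le)-F\big).\tag{14}$$
Invariance applied to $F\mathbf 1_S$ yields
$$\rho(\mathcal G_0F;S)=h^{-1}\mathbb E[F(X');\text{leak}]-h^{-1}\mathbb E[F(X');\text{return}]+o(1).\tag{15}$$

**Lemma 7** (Radial drift). *Let $\phi$ be smooth, convex, nondecreasing, and zero on $[0,b]$. If $A_1$ is large, then on $S$*
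$$\mathcal G_0(\phi\circ\mathsf d)\le\tfrac14\ell\,\mathsf d\,\big(b\phi''(\mathsf d)-\phi'(\mathsf d)\big)+C\iota L^{-2}\phi(3L).$$

*Proof.* The last term bounds the contribution of kicks. Nothing else contributes when $\mathsf d\le b$.

Suppose $\mathsf d>b$. Then $\ell_x=\ell$ and $q\le1/2$, so the two terms containing $\ell_x$ sum to at most $-\frac12\ell(\mathsf d-C\varepsilon)\phi'$. By (12), the potential and diffusion terms sum to at most
$$\operatorname{tr}(\Sigma N)\,(\phi''+\phi'/\mathsf d)+C\phi'.$$
We have $\operatorname{tr}(\Sigma N)\le C\mathsf d/L$. For $\Sigma=\widehat P$, this follows from $\operatorname{tr}(\widehat PN)\le C\theta^2$ and $\mathsf d>\theta L$. For $\Sigma=I$, it follows from $\mathsf d\ge L/2$.

Since $1/L=\ell b/A_1$, the displayed expression is at most $(C/A_1)\,\ell\,\mathsf d\,(b\phi''+\phi')$. Here $C$ does not depend on $A_1$. Take $A_1\ge8C$, and then $\varepsilon/b$ small. □

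From now on, constants may depend on $A_1$.

**Lemma 8** (Second moment, leaks and departures). *For small $h$,*
$$\rho(\mathsf d^2;S)\le C\eta,\qquad h^{-1}D\,\mathbb P(\text{leak})\le C,\qquad h^{-1}\mathbb E[\mathsf d(X');\text{departure}]\le C/L.$$
*Moreover, $\mathbb P(\text{return})=\mathbb P(\text{departure})\le Ch/(LD)$.*

*Proof.* Choose a smooth convex $\phi_1$ that vanishes on $[0,b]$, has slope one on $[2b,\infty)$, and satisfies $\phi_1''\le C/b$. Then $t-2b\le\phi_1(t)\le t$. Lemma 7 and $L^{-2}\le\ell$ give
$$\begin{aligned}
\mathcal G_0\,\phi_1(\mathsf d)&\le-\tfrac14\ell\,\mathsf d+C\ell b+C/L,\\
\mathcal G_0\,\phi_1(\mathsf d)^2&\le-\tfrac14\ell\,\mathsf d^2+C\ell b^2+C,\\
\mathcal G_0\big(e^{\phi_1(\mathsf d)/b}-1\big)&\le C\ell\,e^{3\iota L/b}.
\end{aligned}$$
All three test functions are nonnegative and vanish after a return. We have $\ell b=A_1/L$ and $b^2\le C\eta$. Thus (15) and the first two lines give $\ell\rho(\mathsf d;S)\le C/L$ and $\rho(\mathsf d^2;S)\le C\eta$.

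After a leak, the third function is at least $ce^{D/b}$. Since $3\iota L\le D/2$ and $D\ge4b\Lambda$,
$$h^{-1}\mathbb P(\text{leak})\le C\ell e^{-D/(2b)}\le C\ell L^2=C/\theta.$$
The second claim follows because $D/\theta\le CL\Lambda\le C$.

Splitting departures into escapes, kicks and leaks gives
$$h^{-1}\mathbb E[\mathsf d(X');\text{departure}]\le\tfrac32\ell\rho(|\widehat r|;S)+C/L+C\le C/L.$$
A departure ends at distance at least $D/2$, which bounds its probability. Invariance applied to $\mathbf 1_S$ equates the probabilities of returns and departures. □

**Lemma 9** (Cost of fast excursions). *Let $\gamma(t)=\min\{\theta t^2,\varepsilon t,\varepsilon\}$. Then*
$$\rho(S^c)\le Ch/(LD),\qquad h^{-1}\rho(\gamma(\mathsf d);S^c)\le C\eta.$$

*Proof.* Let $\Gamma(x)$ be the expected sum of $\gamma(\mathsf d(X_j))$ before the first visit to $S$, starting from $x$. Thus $\Gamma=0$ on $S$.

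By Lemma 6, an excursion from a fast point at distance $t$ survives $j$ steps with probability at most $2^{-j}$. It is then at distance at most $2^j(t+C\varepsilon)\le t_j:=2^{j+1}t$. Hence
$$\Gamma(x)\le\sum_{j\ge0}2^{-j}\gamma(t_j)=2t\sum_{j\ge0}\min\{\theta t_j,\varepsilon,\varepsilon/t_j\}\le Ct\,\varepsilon\Lambda.$$
Indeed, there are $O(\Lambda)$ indices with $\varepsilon/\theta\le t_j\le1$, and the two remaining sums are geometric.

Off $S$ we have $K\Gamma-\Gamma=-\gamma(\mathsf d)$. Invariance and Lemma 8 give
$$\rho(\gamma(\mathsf d);S^c)=\mathbb E[\Gamma(X');\text{departure}]\le Ch\,\varepsilon\Lambda/L=Ch\eta.$$
Replacing $\gamma$ by $1$ gives $\rho(S^c)\le2\,\mathbb P(\text{departure})$. □

The mean distance to $\mathcal M$ may exceed $\eta$. The next lemma shows that its first-order effect on smooth functions cancels.

**Lemma 10** (Signed normal offset). *If $a$ vanishes on $\mathcal M$ and $\|a\|_{C^{2,\alpha}(\mathcal K_\tau)}\le C$, then $|\rho(a;S)|\le C\eta$.*

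*Proof.* We have $|a|\le C\mathsf d$ and $m\cdot\nabla a=a+O(\mathsf d^2)$. If $|\widehat r|>\eta$, the terms of (14) containing $\ell_x$ equal
$$-\ell(1-q)\widehat r\cdot\nabla a-\ell qa=-\ell a+O(\ell\,\mathsf d^2+\ell\varepsilon).$$
If $|\widehat r|\le\eta$, these terms vanish and $\ell a=O(1)$.

When $\iota=1$, the kick term is $O(1)$ because $e$ is symmetric. When $\iota=0$, it equals $-\kappa_xa$ with $\kappa_x$ constant. In both cases,
$$\mathcal G_0a=-\ell'a+O(1+\ell\,\mathsf d^2)\quad\text{on }S$$
for a constant $\ell'\ge\ell$. By Lemmas 6 and 8, the right side of (15) is $O(1+\varepsilon/(LD))$. This is $O(1)$ because $LD\ge\eta\ge\varepsilon$. Since also $\ell\rho(\mathsf d^2;S)\le C$, we obtain $\ell'|\rho(a;S)|\le C$. □

### B.3 Proof of Theorem 3

Fix $g\in\mathcal F$, let $u$ solve (13), and put $f=u\circ\pi$. Define
$$G(x)=\Delta f(x)-\nabla U(\pi(x))\cdot\nabla f(x).$$
Then $G$ is bounded in $C^{2,\alpha}$ and equals $g-\mu(g)$ on $\mathcal M$.

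**Step 1: nearly normal lines.** Let $x\in\mathcal K_\tau$, and let $e$ be a unit vector with $|Pe|\le\delta$. For $|t|\le\tau$ we have $\pi(x+tNe)=p$, so $|\pi(x+te)-p|\le C\delta$. Thus $e$ is within $C\delta$ of the normal space at $\pi(x+te)$. By (11),
$$|\partial_t^jf(x+te)|\le C\delta,\qquad1\le j\le4.\tag{16}$$

**Step 2: slow points.** Put $t=2D-|\widehat r|$ and $e_x=\widehat r/|\widehat r|$. Since $qte_x=(1-q)\widehat r$,
$$\begin{aligned}\frac{Kf-f}h={}&-\nabla U(\widehat p)\cdot\nabla f+\operatorname{tr}(\Sigma\nabla^2f)+\kappa_x\big(\mathbb Ef(x+Le)-f\big)\\&+\ell_xq\,\big[f(x+te_x)-f-te_x\cdot\nabla f\big]+o(1),\end{aligned}$$
where the bracketed term is absent if $\ell_x=0$.

When $|\widehat r|\le L$, symmetry of $e$ and (16) with $j=4$ show that the kick term is $\operatorname{tr}(\widehat N\nabla^2f)+O(\theta L^2)$. By Lemma 5 and (16) with $j=2$, the bracketed term is at most
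$$C\ell qD^2\varepsilon/|\widehat r|\le C\ell D\varepsilon\le C\varepsilon\Lambda/L$$
in absolute value. Consequently $(Kf-f)/h=G+O(\eta)$ on $S$.

**Step 3: fast points.** Here $|\widehat r|\asymp\mathsf d$. By (16), a fair move changes the mean of $f$ by at most $C|\widehat r|^2\min\{\theta,\varepsilon/|\widehat r|\}$. A forced projection changes $f$ by $O(\varepsilon)$, and it occurs only when $\mathsf d\ge\tau/8$. Hence $|Kf-f|\le C\gamma(\mathsf d)+C\sqrt h$ on $S^c$.

**Step 4: fair landing.** Invariance, Steps 2 and 3, and Lemma 9 give $|\rho(G;S)|\le C\eta+o(1)$. Apply Lemma 10 to $a=G-g+\mu(g)$, and use $\rho(S^c)=o(1)$. For small $h$ we obtain $|\rho(g)-\mu(g)|\le C\eta\le C\mathsf B$.

**Step 5: normal landing.** Now let $\theta=\varepsilon_P$ and $S=\{|\widehat r|\le\tau/4\}$. Lemma 5 still applies, and the chain stays in $\mathcal K_\tau$. On $S$, (12) gives
$$h^{-1}(K\mathsf d^2-\mathsf d^2)\le-2\mathsf d^2/\theta+C\mathsf d+C\theta^2+o(1)\le-\mathsf d^2/\theta+C\theta.$$
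Off $S$, one step lowers $\mathsf d^2$ by at least $\tau^2/32$. Therefore $\rho(\mathsf d^2;S)\le C\theta^2$ and $\rho(S^c)\le C\theta h$.

By (11) and Lemma 5, $|\widehat r\cdot\nabla f|\le C\theta|\widehat r|$. Thus $(Kf-f)/h=g-\mu(g)+O(\theta+\mathsf d)$ on $S$, while $Kf-f=O(\varepsilon)$ off $S$. Integrating gives $|\rho(g)-\mu(g)|\le C\theta$. □

## C PROOF OF THE LOWER BOUNDS

In this appendix, constants may depend on $K_0$ but not otherwise on the scheme.

### C.1 The manifold

Use coordinates $x=(t,s,\zeta,w)\in\mathbb R\times\mathbb R^4\times(\mathbb R^2)^4\times\mathbb R^2$, and define
$$\Theta(x)=w-\sum_{j=1}^4k_js_j\zeta_j\in\mathbb R^2,\qquad(k_1,k_2,k_3,k_4)=(1,1,1,2).$$
Take a smoothly embedded 13-sphere that coincides with $\{w=0\}$ near the origin. Let $\mathcal M_\star$ be its image under the diffeomorphism $w\mapsto w+\sum_jk_js_j\zeta_j$. Near the origin, $\mathcal M_\star=\{\Theta=0\}$.

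Let $B=\{|x|\le\tau\}$. For small $\tau$, the Jacobian $\Theta'$ on $\{|x|\le4\tau\}$ is close to the coordinate projection onto $w$. Hence, for $x\in B$, $z$ normal at $\pi(x)$ with $|z|\le2\tau$, and rotations with $\|Q-I\|\le1/10$,
$$\mathsf d(x)\le|\Theta(x)|\le2\mathsf d(x),\qquad|z|/2\le|\Theta(x+Qz)-\Theta(x)|\le2|z|.\tag{17}$$
The first inequality holds because subtracting $\Theta(x)$ from $w$ gives a point of $\mathcal M_\star$.

Define the linear function $u=t+s_1+s_4+(\zeta_2)_1+(\zeta_3)_2$. On a neighborhood of $\mathcal K_{3\tau}$, put
$$f=u\circ\pi,\qquad g(x)=\operatorname{tr}\big(P(\pi(x))\nabla^2f(x)\big).$$
Extend both to smooth compactly supported functions on $\mathbb R^{15}$. Since $g=\Delta_{\mathcal M}u$ on $\mathcal M_\star$, we have $\mu(g)=0$.

For $x\in B$, let $\mathbb D$ be the disc of normal vectors $z$ at $p$ with $|z|\le2\tau$. On $\mathbb D$, write $z_\omega=z\cdot\omega$ and $\Psi_j(z)=\partial_{s_j}f(x+z)$.

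**Lemma 11** (Tangential derivatives along a fiber). *For sufficiently small $\tau$, the following hold uniformly over $x\in B$.*

1. *For each unit normal $\omega$, there are bounded tangent vectors $e_0,\dots,e_4$ and bounded numbers $\gamma_j$ such that, on $\mathbb D$,*
$$\nabla f(x+z)\cdot e_0=1,\qquad\nabla f(x+z)\cdot e_j=\gamma_j+z_\omega\Psi_j(z)\quad(1\le j\le4).$$
2. *Every $\Psi$ with $\|\Psi\|_{C^2(\mathbb D)}\le1$ differs by at most $C|z|^2$ from a combination of $\Psi_1,\Psi_2,\Psi_3$ with bounded coefficients.*
3. *Some combination $\Psi_\star$ of $\Psi_1,\dots,\Psi_4$ with bounded coefficients satisfies $\Psi_\star(0)=0$ and $\Psi_\star(z)\ge|z|^2$ on $\mathbb D$.*

*Proof.* Every normal vector at $p$ has the form $y=\Theta'(p)^\top\nu$ with $\nu\in\mathbb R^2$. Differentiate $f(p+\Theta'(p)^\top\nu)=u(p)$ along a tangent vector $e$, holding $\nu$ fixed:
$$\nabla f(p+y)\cdot\big(e+\nabla^2(\nu\cdot\Theta)\,e\big)=\nabla u\cdot e.\tag{18}$$
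The choice $e_0=\partial_t$ gives the first identity in item 1.

Put $a=\Theta'(p)\omega$, so that $\nu\cdot a=y\cdot\omega$. Let $\bar e_j$ have $\zeta_j$-component $a$, $w$-component $k_js_j(p)a$, and all other components zero. It is tangent, and $\nabla^2(\nu\cdot\Theta)\bar e_j=-k_j(y\cdot\omega)\partial_{s_j}$. Take $y=m+z$ in (18). Since $\nabla f(x+z)$ is tangent at $p$, item 1 holds with
$$e_j=\bar e_j/k_j-(m\cdot\omega)P\partial_{s_j},\qquad\gamma_j=\nabla u\cdot\bar e_j/k_j.$$

At $x=0$, the normal plane is the $w$-plane, and (18) reads
$$\Psi_j-k_j\,z\cdot\nabla_{\zeta_j}f=\partial_{s_j}u,\qquad\nabla_{\zeta_j}f-k_jz\,\Psi_j=\nabla_{\zeta_j}u.$$
Solving gives
$$(\Psi_1,\Psi_2,\Psi_3)=\frac{(1,z_1,z_2)}{1-|z|^2},\qquad\Psi_4=\frac1{1-4|z|^2}.$$
The first-order Taylor polynomials of $\Psi_1,\Psi_2,\Psi_3$ at $z=0$ form a basis of the affine functions. This persists uniformly for $x$ near $0$, which proves item 2.

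Let $\Psi_\star$ be $\Psi_4$ minus the combination of $\Psi_1,\Psi_2,\Psi_3$ with the same value and gradient at $z=0$. Its Hessian is $6I$ at $(x,z)=(0,0)$. By continuity, for small $\tau$ the Hessian is at least $2I$ for all $x\in B$ and $z\in\mathbb D$. This proves item 3. □

### C.2 The drift produced by a rotation

Fix such a $\tau$ and a landing scheme. Let $(v,W,Z)$ have the law prescribed at the exact reading at $x\in B$. Put $\overline W=\mathbb EW$, which is normal. For a function $F$ on $\mathbb D$ with $F(0)=0$, define
$$\mathcal DF=\mathbb EF(Z)+h\,\nabla F(0)\cdot\overline W-h\,\Delta_NF(0),$$
where $\Delta_N$ is the Laplacian in the normal plane. For a unit normal $\omega$, set
$$b_\omega=\mathcal D(z_\omega)=\mathbb EZ_\omega+h\overline W_\omega,\qquad T_\omega(\Psi)=\mathcal D(z_\omega^2\Psi)=\mathbb E[Z_\omega^2\Psi(Z)]-2h\Psi(0),$$
$$J_\omega=|b_\omega|+\sup_{\|\Psi\|_{C^2(\mathbb D)}\le1}|T_\omega(\Psi)|.$$
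For a rotation $Q$, let $F_Q(z)=f(x+Qz)-f(x+z)$.

**Lemma 12** (Rotation lemma). *There are $c>0$ and $\vartheta_0\in(0,1/10]$ with the following property. For every $x\in B$, unit normal $\omega$ and $0<\vartheta\le\vartheta_0$, there is a unit tangent vector $e$ such that the rotation $Q$ by $\vartheta$ in the plane of $\omega$ and $e$ satisfies*
$$\mathcal DF_Q\ge c\,\vartheta J_\omega.$$

*Proof.* Consider the linear functional $\mathcal E(e)=\mathcal D\big(z_\omega\nabla f(x+z)\cdot e\big)$ on the tangent space. By Lemma 11(1), $\mathcal E(e_0)=b_\omega$ and $\mathcal E(e_j)=\gamma_jb_\omega+T_\omega(\Psi_j)$. Hence
$$|b_\omega|+\sum_j|T_\omega(\Psi_j)|\le C\|\mathcal E\|.$$
If $|R(z)|\le C|z|^2$, then Lemma 11(3) gives
$$|T_\omega(R)|\le C\,\mathbb E[Z_\omega^2\Psi_\star(Z)]=C\,T_\omega(\Psi_\star)\le C\|\mathcal E\|.$$
By Lemma 11(2), it follows that $J_\omega\le C\|\mathcal E\|$.

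Choose a unit vector $e$ with $\mathcal E(e)=\|\mathcal E\|$. For normal $z$,
$$Qz=z+z_\omega a,\qquad a=\sin\vartheta\,e-(1-\cos\vartheta)\omega,\qquad|a|\le\vartheta.$$
Since $\nabla f(x+z)\cdot\omega=0$, Taylor's formula gives
$$F_Q(z)=\sin\vartheta\;z_\omega\nabla f(x+z)\cdot e+z_\omega^2\int_0^1(1-\sigma)\,\nabla^2f(x+z+\sigma z_\omega a)[a,a]\,\mathrm d\sigma.$$
The integral has $C^2(\mathbb D)$ norm at most $C\vartheta^2$. Therefore $\mathcal DF_Q\ge(c\sin\vartheta-C\vartheta^2)J_\omega$, which proves the claim for small $\vartheta_0$. □

**The oracle.** Put $\varepsilon=\varepsilon_\pi/2$ and $\theta=c_1\varepsilon_P$, with a small constant $c_1\le\vartheta_0$. Until Step 3 of Appendix C.4, assume that $\theta/\varepsilon$ exceeds a large constant. Define $\Lambda,L,\eta$ by (7); then $L\le\tau$. For $x\in B$, let
$$\lambda(x)=\frac{\varepsilon}{\max\{\mathsf d(x),L\}},\qquad\text{so that}\qquad\varepsilon\le\lambda\le\varepsilon/L\le\theta.$$
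Choose an orthonormal normal frame $(\omega_\parallel,\omega_\perp)$ with $m=\mathsf d\,\omega_\parallel$. Write $J_\parallel,J_\perp$ for the corresponding values of $J_\omega$, and put
$$J=\theta J_\perp+\lambda J_\parallel\quad\text{on }B,\qquad J=0\quad\text{off }B.$$
On $B$, apply Lemma 12 with $(\omega,\vartheta)=(\omega_\perp,\theta)$ or $(\omega_\parallel,\lambda)$, according to which summand of $J$ is larger. This gives a rotation $Q=Q(x)$ with $\mathcal DF_Q\ge cJ$. Off $B$, take $Q=I$. All these choices can be made Borel in $x$.

The oracle reports the exact reading rotated by $Q$. A rotation of the first kind fixes $m$, and one of the second kind moves it by at most $\lambda\mathsf d\le\varepsilon$. The other three errors are at most $C\theta$. Thus Assumption 1 holds for small $c_1$. By equivariance, the chain moves from $x$ to
$$x+QZ+Q\big(\sqrt{2h}\,v+hW\big).$$

Let $M=|\mathbb EZ|+\mathbb E|Z|^2$. Since $\mathbb EZ_\omega^2=T_\omega(1)+2h$, on $B$ we have
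$$M\le J_\perp+J_\parallel+Ch,\qquad\lambda M\le J+Ch\varepsilon/L.\tag{19}$$

We claim that, on all of $\mathcal K_\tau$,
$$Kf-f\ge h\,Kg+cJ-Ch(\sqrt h+\mathsf d^2).\tag{20}$$
To see this, define $\mathcal A_Q(y)=\nabla f(y)\cdot Q\overline W+\operatorname{tr}\big(QPQ^\top\nabla^2f(y)\big)$, with $P$ and $\overline W$ taken at $x$. Conditioning on $Z$ and using Definition 2 gives
$$Kf(x)=\mathbb Ef(x+QZ)+h\,\mathbb E\mathcal A_Q(x+QZ)+O\big(h(\sqrt h+\mathsf d^2)\big).$$
For normal $z$ with $|z|\le2\tau$, we have $f(x+z)=f(x)$ and $\mathcal A_I(x+z)=g(x+z)$. Off $B$, this proves (20), because $\mathbb Eg(x+Z)=Kg(x)+O(\sqrt h)$.

On $B$, Taylor expansion gives $\mathbb E\mathcal A_Q(x+QZ)=\mathcal A_Q(x)+O(M)$ and $g(x)=Kg(x)+O(M+\sqrt h)$. The ambient Laplacian is rotation invariant, so $\Delta F_Q(0)=0$. Hence
$$\mathcal A_Q(x)-g(x)=\nabla F_Q(0)\cdot\overline W+\operatorname{tr}\big(P\nabla^2F_Q(0)\big)=\nabla F_Q(0)\cdot\overline W-\Delta_NF_Q(0).$$
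It follows that
$$Kf-f=\mathcal DF_Q+h\,Kg+O\big(hM+h(\sqrt h+\mathsf d^2)\big).$$
By (19), $hM\le(h/\varepsilon)J+Ch^2$. Since $h/\varepsilon\le2\varepsilon_0$ is small, (20) follows.

### C.3 The cost of staying near the manifold

Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and
$$\varphi'(t)=\begin{cases}\eta t,&t\le L,\\\varepsilon\log(1/t),&L\le t\le1,\\0,&t\ge1.\end{cases}$$
The derivative is continuous by (7). Writing $\lambda_t=\varepsilon/\max\{t,L\}$, we have $0\le\varphi\le\varepsilon$, $\ 0\le\varphi'(t)\le\lambda_t$, and $\varphi''(t)\ge-\lambda_t$ almost everywhere.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $B$ and equal to one on $\{|x|\le\tau/2\}$. Put
$$\psi=\chi\cdot\varphi(|\Theta|),\qquad B_0=\{|x|\le\tau/4,\ \mathsf d(x)\le L/4\}.$$

**Lemma 13** (Confinement inequality). *On $\mathcal K_\tau$,*
$$K\psi-\psi\ge\tfrac14\eta h\,\mathbf 1_{B_0}-CJ-Ch\varepsilon/L.\tag{21}$$

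*Proof.* Off $B$ the claim is immediate, since $\psi\ge0$ everywhere and $\psi=0$ there.

**Step 1: a one-dimensional bound.** For $t,t'\ge0$,
$$\varphi(t')\ge\varphi(t)+\varphi'(t)(t'-t)-\lambda_t(t'-t)^2.$$
For $t'\ge t$, this holds because $\lambda_\sigma$ is nonincreasing in $\sigma$. For $t'<t$, the Taylor remainder is at least $-\int_{t'}^t(\sigma-t')\lambda_\sigma\,\mathrm d\sigma$, and the integrand is nondecreasing in $\sigma$.

Let $V(a)=\varphi(|a|)$ on $\mathbb R^2$. Since $\varphi'\ge0$ and the norm is convex,
$$V(a+\delta)-V(a)-\nabla V(a)\cdot\delta\ge-\lambda_{|a|}|\delta|^2.\tag{22}$$
If $|a|,|\delta|\le L/2$, the left side equals $\eta|\delta|^2/2$.

**Step 2: transfer to $\psi$.** Let $y\in B$ and $|z|\le1$. Apply (22) with $a=\Theta(y)$ and $\delta=\Theta(y+z)-\Theta(y)=\Theta'(y)z+O(|z|^2)$. By (17), both $V(a)$ and $|\nabla V(a)|$ are at most $\lambda(y)$, and $\lambda_{|a|}\le\lambda(y)$. Multiplying by $\chi(y+z)$ and expanding $\chi$ gives
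$$\psi(y+z)\ge\psi(y)+\nabla\psi(y)\cdot z-C\lambda(y)|z|^2,\qquad|\nabla\psi(y)|\le C\lambda(y).\tag{23}$$
For $|z|>1$, the same inequality follows from $0\le\psi\le\varepsilon$.

If $y=x\in B_0$ and $z=QZ$ with $|Z|\le L/4$, then (17) puts us in the quadratic case of (22), and $\chi(y+z)=1$. In that case we may add $\eta|Z|^2/8$ to the lower bound in (23).

**Step 3: expectations.** Condition on $Z$, and apply (23) at $x+QZ$ to the increment $Q(\sqrt{2h}\,v+hW)$. This increment has mean and second moment $O(h)$. If $x+QZ\notin B$, use $\psi\ge0$ instead. We obtain
$$K\psi(x)\ge\mathbb E\psi(x+QZ)-Ch\varepsilon/L.$$
Now apply (23) at $x$ and use (19):
$$K\psi-\psi\ge\tfrac18\eta\,\mathbb E\big[|Z|^2;|Z|\le L/4\big]\mathbf 1_{B_0}-CJ-Ch\varepsilon/L.$$
Finally, with $Z_\perp=Z\cdot\omega_\perp$,
$$\mathbb E\big[|Z|^2;|Z|\le L/4\big]\ge\mathbb E\big[Z_\perp^2(1-16|Z|^2/L^2)\big]=2h+T_{\omega_\perp}\big(1-16|z|^2/L^2\big)\ge2h-CJ_\perp/L^2.$$
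Since $\eta J_\perp/L^2=\theta J_\perp\le J$, this proves (21). □

### C.4 Proof of Theorem 4

We may assume that the chain stays in $\mathcal K_\tau$. Put $\delta=\mathrm{dist}_{\mathcal F}(\rho,\mu)$. Testing against $g$, against $\mathsf d^2$, and against a fixed bump function gives
$$|\rho(g)|+\rho(\mathsf d^2)\le C\delta,\qquad\rho(|x|\le\tau/4)\ge c_0-C\delta$$
for some $c_0>0$. Integrating (20) and using $\sqrt h\le2\varepsilon$ yields
$$\rho(J)/h\le C(\delta+\varepsilon).\tag{24}$$

**Step 1: arbitrary landing.** By Markov's inequality, $\rho(B_0)\ge c_0-C\delta/L^2$. Since $\eta\le L^2$, either $\delta\ge c\eta$ or $\rho(B_0)\ge c_0/2$. In the second case, integrating (21) and using (24) gives
$$c_0\eta/8\le C\delta+C\varepsilon/L=C\delta+C\eta/\Lambda.$$
As $\Lambda$ is large, again $\delta\ge c\eta$. By (7), $\eta\ge c\,\mathsf B$.

**Step 2: deterministic landing.** Here, on $B$,
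$$J_\perp\ge|Z_\perp+h\overline W_{\omega_\perp}|+|Z_\perp^2-2h|\ge h.$$
Indeed, if $Z_\perp^2\le h$, the second term is at least $h$. Otherwise the first is at least $\sqrt h-Ch\ge h$. Thus (24) gives $\theta(c_0-C\delta)\le C(\delta+\varepsilon)$. Since $\theta/\varepsilon$ is large, $\delta\ge c\theta\ge c'\varepsilon_P$.

**Step 3: comparable tolerances.** It remains to treat $\varepsilon_P\le C\varepsilon_\pi$. Both claimed bounds are then of order $\varepsilon_\pi$.

Fix a unit vector $e$ and a small constant $c_2$. Compare the exact oracle of $\mathcal M_\star$ with the exact oracle of $\mathcal M_\star+c_2\varepsilon_\pi e$. Both satisfy Assumption 1 for $\mathcal M_\star$. Start the two chains at $0$ and at $c_2\varepsilon_\pi e$, respectively. Unless one of them can leave $\mathcal K_\tau$, their laws are translates of each other, because readings are translation invariant. Their means of $e\cdot x$ then differ by $c_2\varepsilon_\pi$. One of the two oracles therefore has bias at least $c\varepsilon_\pi$. □

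**Remark 14** (Estimates that depend only on $\widehat p$). Suppose the law of the increment is weakly continuous in the reading, as it is for the localized $\mathrm{II}L$ and $HL$ schemes. Then Theorem 4 holds with $\widehat P,\widehat{\mathrm{II}},\widehat H$ Borel functions of $\widehat p$.

The oracles of Step 3 already have this form. For the rotated oracle, round $\widehat p$ to a fine grid and add $\sigma x$, where $\sigma>0$ is much smaller than the grid spacing. The new map $x\mapsto\widehat p$ is injective with Borel inverse, so the other estimates factor through it. Its error is at most $\varepsilon_\pi$. The readings lie in a compact set, so a sufficiently fine perturbation changes $Kf$, $Kg$ and $K\psi$ uniformly by at most $h^{3/2}$. Inequalities (20) and (21) are therefore preserved.
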